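# Universal Bayesian Measures without Histogram Sequences

Claude

*Autonomous unpublished manuscript*

## Abstract

A sequence of densities $g^n$ is a universal Bayesian measure for a source $f^n$ if $\frac1n\log(f^n/g^n)\to0$ almost surely. The main theorem of Suzuki (2014) states that, for any $\sigma$-finite reference measure, one such sequence serves every i.i.d. source that has a density. That theorem is false as stated: on the real line it fails for every reference measure not concentrated on a finite set. We give a short proof of the strongest true version. A class of i.i.d. sources has a universal Bayesian measure if and only if all its members have finite Kullback-Leibler divergence from one fixed density. The existence proof uses only the separability of $L^1$, the law of large numbers and Fatou's lemma, and it yields Suzuki's Theorem 1 under a weaker hypothesis. We also treat several variables and stationary ergodic sources.

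**keywords:** universal coding, Bayesian measure, density function, Kullback-Leibler divergence, Kieffer's condition

## 1 Introduction

Suppose that $n$ pairs $(x_i,y_i)$ have been observed, and we must judge whether the two coordinates are independent. With known densities we would compare $f^n_{XY}$ with $f_X^nf_Y^n$. With unknown densities we need a substitute $g^n$ for each $f^n$, chosen in advance, such that with probability one
$$R_n:=\frac1n\log\frac{f^n(Y^n)}{g^n(Y^n)}\longrightarrow0 .\tag{1}$$

On a finite alphabet, any universal code provides one. Ryabko [11] handled continuous sources by mixing such codes over a sequence of histograms, under a condition that the histograms approximate the source. Suzuki [13] extended this to an arbitrary $\sigma$-finite reference measure (his Theorem 1). He then claimed that the condition can be dropped, for one variable (Theorem 2, the main result) and for two (Theorem 3).

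The last two claims are false, so they cannot be proved at their stated strength. This paper has three aims:

1. to give a short proof that (1) can be achieved simultaneously for all sources at finite divergence from a given density, which includes Theorem 1 of [13] in full;
2. to show that no measure can do more, which refutes Theorem 2 of [13]; and
3. to settle the case of several variables, and to extend the existence result to stationary ergodic sources.

The existence statement in the first item is not new. Dębowski [5] proved it, even for stationary ergodic sources, for Ryabko's mixture over a finite reference measure. His proof combines universal codes on finite alphabets, the convergence of divergences along a filtration, and Barron's ergodic theorem for densities [1]. It is also classical that a countable mixture satisfies (1) when its components come arbitrarily close to the source in divergence; this idea belongs to Schwartz [12] and Barron (see [2]).

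We follow the classical scheme. The simplification is in the approximation step, which becomes one application of Fatou's lemma once every component is blended with the given density. Such blending is borrowed from the estimator of Barron, Györfi and van der Meulen [3]. No partition, finite-alphabet code, martingale or differentiation theorem remains in the proof.

The second item is an almost sure counterpart of Kieffer's criterion [8] for countable alphabets, whose proof was simplified by Györfi, Páli and van der Meulen [7]. We use their idea of extracting one distribution from the whole code. Their results concern expected code length and do not by themselves exclude (1). We do not know an earlier statement of the almost sure form.

Section 2 fixes the setting. Sections 3, 4 and 5 carry out the three aims, and Section 6 concludes. As in [13], sources are i.i.d., except where Section 5.2 says otherwise. Logarithms are natural.

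## 2 Preliminaries

### 2.1 Suzuki's statements

Let $\eta\ne0$ be a $\sigma$-finite measure on a set $B$ with a countably generated $\sigma$-field, for example a Borel subset of $\mathbb R^d$. A *density* is a nonnegative function with integral $1$, with respect to $\eta$ on $B$ or $\eta^n$ on $B^n$. A *subdensity* has integral at most $1$. By $\sigma$-finiteness there is a strictly positive density $u$ on $B$.

For a density $p$ on $B$, write $p^n(y^n)=p(y_1)\cdots p(y_n)$. The source $Y_1,Y_2,\dots$ has density $f$. Functions inside expectations and almost sure statements are evaluated at the sample. A sequence of subdensities $g^n$ on $B^n$ is *universal for $f$* if (1) holds, where $R_n=+\infty$ when $g^n=0$. In the notation of [13], $f=d\mu/d\eta$, $g^n=d\nu^n/d\eta^n$ and $f^n/g^n=d\mu^n/d\nu^n$. We put $D(f\|p):=E\log(f/p)$.

Given refining finite partitions $B_0,B_1,\dots$ of $B$, the histogram $f_k$ equals $\mu(b)/\eta(b)$ on each cell $b\in B_k$ with $0<\eta(b)<\infty$, and is zero elsewhere. The three theorems of [13] are as follows.

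- **(S1)** Given $\{B_k\}$, some $\{g^n\}$ is universal for every $f$ with $D(f\|f_k)\to0$.
- **(S2)** Some $\{g^n\}$ is universal for every $f$.
- **(S3)** For two variables, some $\{g^n\}$ is universal for every joint law whose marginals are absolutely continuous with respect to $\eta_X$ and $\eta_Y$.

Here $\{g^n\}$ is chosen before the source. Otherwise $g^n=f^n$ would do.

### 2.2 Two elementary facts

First, $L^1(\eta)$ is separable [4, Section 19], and hence so is each of its subsets. An $L^1$-convergent sequence has an a.e. convergent subsequence. Thus there are densities $h_1,h_2,\dots$ such that *every density is the a.e. limit of a sequence drawn from the $h_j$*.

Second, for any measurable $v\ge0$ on $B^n$,
$$E\,\frac{v}{f^n}=\int_{f^n>0}v\,d\eta^n\le\int v\,d\eta^n .\tag{2}$$
For a subdensity $p$, the negative part of $\log(f/p)$ is at most $p/f$, so it is integrable by (2). Hence $D(f\|p)$ is well defined, and it is finite exactly when $\log(f/p)$ is integrable. The following well-known lemma also comes from (2).

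**Lemma 1.** *For any subdensities $g^n$, $\liminf R_n\ge0$ with probability one.*

*Proof.* By (2), $\sum_n n^{-2}g^n/f^n$ has finite expectation, so its terms tend to zero almost surely. Hence $R_n\ge-(2\log n)/n$ for all large $n$. ∎

## 3 A universal measure from a dense sequence

Fix a density $q$. For $j,m\ge1$, define
$$p_{jm}:=(1-2^{-m})h_j+2^{-m}q,\qquad g^n:=\sum_{j,m\ge1}2^{-j-m}\,p_{jm}^n .$$
Each $g^n$ is a density, and it does not depend on the source.

**Theorem 1.** *The sequence $\{g^n\}$ is universal for every $f$ with $D(f\|q)<\infty$.*

*Proof.* Since $p_{jm}\ge2^{-m}q$,
$$\log\frac f{p_{jm}}\le\log\frac fq+m\log2 ,\tag{3}$$
and the right side is integrable. From $g^n\ge2^{-j-m}p^n_{jm}$ and the strong law of large numbers, almost surely
$$\limsup_{n} R_n\le D(f\|p_{jm})\qquad\text{for all }j,m .$$
Fix $m$, and let $j$ run through a sequence along which $h_j\to f$ a.e. By (3), Fatou's lemma applies in its $\limsup$ form along this sequence, and gives
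$$\limsup D(f\|p_{jm})\le E\log\frac{f}{(1-2^{-m})f+2^{-m}q}\le-\log(1-2^{-m}).$$
Letting $m\to\infty$ shows $\limsup R_n\le0$. Lemma 1 gives $\liminf R_n\ge0$. ∎

Statement (S1) follows, with a weaker hypothesis.

**Corollary 1.** *Given $\{B_k\}$, one sequence $\{g^n\}$ is universal for every $f$ such that $D(f\|f_k)<\infty$ for at least one $k$.*

*Proof.* List as $b_1,b_2,\dots$ the cells of finite positive measure in all the partitions. Let $q$ be proportional to $u+\sum_l2^{-l}1_{b_l}/\eta(b_l)$. Since $B_k$ is finite, $f_k\le C_kq$ for a constant $C_k$. Hence $D(f\|q)\le D(f\|f_k)+\log C_k$, and Theorem 1 applies. ∎

**Example 1.** Let $\eta$ be Lebesgue measure on $\mathbb R$ and $q(y)=1/(\pi(1+y^2))$. Theorem 1 covers every $f$ with $E\log^+f<\infty$ and $E\log(1+Y_1^2)<\infty$, including all Gaussian densities. Statement (S1) covers no Gaussian density: every finite partition has a cell of infinite measure, on which $f_k=0$, so $D(f\|f_k)=\infty$.

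## 4 For which sources does a universal measure exist?

The proof of (S2) in [13] passes from the pointwise convergence $f_k\to f$ to $D(f\|f_k)\to0$. This step is invalid, even when $\eta$ is finite.

**Example 2.** Let $\eta$ be Lebesgue measure on $(0,1/e)$ and $f(y)=1/(y\log^2y)$. Substituting $t=-\log y$ gives $E\log f=\int_1^\infty(t-2\log t)\,t^{-2}dt=\infty$. Each $f_k$ is bounded, so $D(f\|f_k)=\infty$ for every $k$.

No other construction can repair the statement.

**Theorem 2.** *For any subdensities $\{g^n\}$ there is a strictly positive density $q$ with the following properties.*

1. *If $D(f\|q)=\infty$, then $\limsup R_n=\infty$ with probability one.*
2. *If $B$ contains infinitely many disjoint sets of positive measure, then there is a strictly positive density $f$ for which $R_n\to\infty$ with probability one.*

*Proof.* Let $g_{n,i}$ be the $i$-th one-dimensional marginal of $g^n$, and put
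$$r:=\sum_{n\ge1}n^{-3}\sum_{i=1}^ng_{n,i}.$$
Then $\int r\,d\eta\le\sum_n n^{-2}<2$. Adding a positive multiple of $u$ to $r/2$, we obtain a strictly positive density $q$ with $r\le2q$ a.e. For any source $f$, (2) gives
$$E\sum_{n\ge1}n^{-3}\,\frac{g^n(Y^n)}{f^n(Y^n)}\sum_{i=1}^n\frac{f(Y_i)}{q(Y_i)}\le\int r\,\frac fq\,d\eta\le2 .$$
So the terms of the sum over $n$ are almost surely eventually below $1$. With $Z_i:=\log(f(Y_i)/q(Y_i))$, this implies
$$nR_n\ge\max_{i\le n}Z_i-3\log n\qquad\text{for all large }n.\tag{4}$$

*Part 1.* The $Z_i$ are i.i.d. with $EZ_1^+=\infty$, so $\sum_nP(Z_n>cn)=\infty$ for every $c>0$. By the second Borel-Cantelli lemma, $\limsup Z_n/n=\infty$ almost surely. Now apply (4).

*Part 2.* Write $Q(A)=\int_Aq\,d\eta$. The disjoint sets have positive $Q$-measures with a finite sum, so we can select distinct $A_2,A_3,\dots$ among them with
$$0<Q(A_k)\le\frac{e^{-k^4}}{k(k+1)}.$$
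Define the strictly positive density
$$f:=q\Big(\frac12+\sum_{k\ge2}\frac{1_{A_k}}{k(k+1)Q(A_k)}\Big).$$
For $n\ge2$, let $K=\lceil\sqrt n\,\rceil$. On $\bigcup_{k\ge K}A_k$ we have $\log(f/q)\ge K^4\ge n^2$. Under $f$, this union has probability at least $1/K\ge1/(2\sqrt n)$. Therefore
$$P\big(\max_{i\le n}Z_i<n^2\big)\le e^{-\sqrt n/2},$$
which is summable. By the first Borel-Cantelli lemma and (4), almost surely $R_n\ge n-(3\log n)/n$ for all large $n$. ∎

Theorem 1 and Part 1 together give the exact criterion.

**Corollary 2.** *A class $\mathcal M$ of densities has a universal Bayesian measure if and only if there is a density $q$ with $D(f\|q)<\infty$ for all $f\in\mathcal M$.*

In particular, whatever sources a given measure serves, the mixture of Section 3 serves them too, for a suitable $q$.

**Corollary 3.** *For a $\sigma$-finite Borel measure $\eta\neq0$ on $\mathbb R^d$, (S2) holds if and only if $\eta$ is concentrated on a finite set.*

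*Proof.* If $\eta$ is concentrated on a finite set, then $D(f\|u)<\infty$ for every $f$, and Theorem 1 applies. Otherwise the closed support of $\eta$ is infinite. It then contains infinitely many points with pairwise disjoint open neighborhoods. These have positive measure, so Part 2 applies. ∎

Since $R_n\to\infty$ in Part 2, weakening (1) to convergence in probability, or to convergence along a subsequence, does not restore (S2).

## 5 Several variables and dependent sources

### 5.1 Several variables

Theorems 1 and 2 apply directly to $\eta=\eta_X\times\eta_Y$, and likewise to any finite product. By Corollary 3, (S3) fails as soon as one of the two factors is not concentrated on a finite set, even among laws with a joint density. A joint density must also be assumed, because it does not follow from marginal densities: take $X=Y$ uniform on $[0,1]$.

The corrected statement is Corollary 2 on the product space. The following special case bears on the question raised in the introduction.

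**Corollary 4.** *Let $g_X^n,g_Y^n,g_{XY}^n$ be the mixtures of Section 3 built from densities $q_X$, $q_Y$ and $q_X(x)q_Y(y)$. Suppose that $(X,Y)$ has a joint density, and that $D(f_X\|q_X)$, $D(f_Y\|q_Y)$ and the mutual information $I(X;Y)$ are finite. Then all three mixtures are universal, and with probability one*
$$\frac1n\log\frac{g^n_{XY}}{g_X^n\,g_Y^n}\to I(X;Y).$$

*Proof.* We have $D(f_{XY}\|q_Xq_Y)=I(X;Y)+D(f_X\|q_X)+D(f_Y\|q_Y)<\infty$. Apply Theorem 1 three times, and the law of large numbers to $\log(f_{XY}/(f_Xf_Y))$. ∎

### 5.2 Stationary ergodic sources

The introduction of [13] also announces (S2) for stationary ergodic sources, where our i.i.d. counterexample still applies. The existence theorem does extend, and we obtain a short proof of the almost sure part of [5, Theorem 5]. None of the results above depends on this subsection.

From now on $f^n$ is the joint density of $Y^n$, not necessarily a product. Inequality (2) and Lemma 1 remain valid, as neither used independence. Besides Birkhoff's theorem we use one result from ergodic theory.

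**Lemma 2 (Kingman [9]).** *Let $T$ be an ergodic measure-preserving map of a probability space. Let $W_n$ be integrable, with $W_{n+n'}\ge W_n+W_{n'}\circ T^n$ for all $n,n'\ge1$ and $\gamma:=\sup_nEW_n/n<\infty$. Then $W_n/n\to\gamma$ almost surely.*

It replaces the Shannon-McMillan-Breiman theorem for densities [1]. Subadditivity was used to prove the Shannon-McMillan-Breiman theorem by Derriennic [6]. Our sum over parsings is suggested by the covering argument of Ornstein and Weiss [10] and by the subadditivity of prefix complexity.

**Theorem 3.** *For every density $q$, there are densities $g^n$ such that (1) holds for every stationary ergodic source with $d:=\sup_n\frac1nD(f^n\|q^n)<\infty$.*

*Proof.* Replacing $\eta$ by $q\,d\eta$, we may assume that $\eta$ is a probability measure and $q=1$. Put $D_n:=E\log f^n$, which is finite, with $f^0=1$ and $D_0=0$.

Call $h\ge0$ on $B^{k+1}$ a *kernel* if $\int h(y^k,y)\,d\eta(y)=1$ for a.e. $y^k$. For each $k\ge0$, choose a sequence $\{h_{kj}\}_{j\ge1}$ that is $L^1(\eta^{k+1})$-dense in the set of kernels. Define
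$$p_{kjm}:=(1-2^{-m})h_{kj}+2^{-m},\qquad g^n(y^n):=\sum_{k\ge0}\sum_{j,m\ge1}2^{-k-1-j-m}\prod_{i=k+1}^np_{kjm}(y_{i-k},\dots,y_i),$$
where an empty product is $1$. Each $g^n$ is a density.

As $\log p_{kjm}$ is bounded below, Birkhoff's theorem gives $\liminf\frac1n\log g^n\ge E\log p_{kjm}$ almost surely, for all $k,j,m$. Let $h_{kj}$ tend a.e. to the kernel $f^{k+1}/f^k$, defined as $1$ where $f^k=0$. By Fatou's lemma,
$$\sup_jE\log p_{kjm}\ge\log(1-2^{-m})+D_{k+1}-D_k .$$
Since $D_n/n$ is an average of these increments, almost surely
$$\liminf\frac1n\log g^n\ge\sup_k\,(D_{k+1}-D_k)\ge d.\tag{5}$$

Next put $c_\ell=1/(\ell(\ell+1))$ and
$$G^n(y^n):=\sum\ \prod_{t=1}^sc_{|z_t|}\,f^{|z_t|}(z_t),$$
where the sum runs over all ways to cut $y^n$ into consecutive nonempty blocks $z_1,\dots,z_s$. The integral of $G^n$ is the probability that $n$ is a partial sum of i.i.d. integers with law $(c_\ell)$, so it is at most $1$. Keeping only some of the terms gives
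$$G^n\ge c_nf^n,\qquad G^{n+n'}(y^{n+n'})\ge G^n(y^n)\,G^{n'}(y_{n+1},\dots,y_{n+n'}).$$
Also $\log G^n\le\log f^n+G^n/f^n-1$. Hence $\log G^n$ is integrable, and $E\log G^n\le D_n$ by (2). Lemma 2, with $T$ the shift, now gives almost surely
$$\limsup\frac1n\log f^n\le\lim\frac1n\log G^n\le d.\tag{6}$$
By (5) and (6), $\limsup R_n\le0$. Lemma 1 gives $\liminf R_n\ge0$. ∎

## 6 Concluding Remarks

We have obtained the following.

1. One countable mixture is universal for all sources at finite divergence from a given density, whether they are discrete, continuous or neither. This contains Theorem 1 of [13].
2. For i.i.d. sources that condition is also necessary, and Theorems 2 and 3 of [13] are false without it.
3. The existence result holds for several variables, and for stationary ergodic sources of finite divergence rate.

Applications that rely on universality, such as the structure learning and model selection proposed in [13], must therefore assume something about the peaks or tails of the source. Corollary 2 identifies the assumption exactly, and Example 1 shows that it can be mild.
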